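# Exact Metropolis-Hastings steps by quantum Monte Carlo integration: optimal expected query complexity and an exponential speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the negative log-likelihood of a target distribution is an average of $M$ terms, and that only a bound $\sigma^2$ on their variance is known. Miyamoto proposed estimating this average by quantum Monte Carlo integration inside the Metropolis-Hastings algorithm. This biases the chain, and the cost is inversely proportional to the bias. We determine, up to constant factors, the expected number of queries needed for one accept/reject decision under Barker's rule, for $1\le\sigma\le M$ and without preprocessing. For bias $\epsilon\le 1/100$ and $M\ge(\sigma/\epsilon)^2$, it is $\Theta(\sigma\log(1/\epsilon))$ for quantum algorithms and $\Theta(\sigma^2/\epsilon)$ for classical ones. The bias can also be removed entirely. If the average is known in advance to within $\sigma$, an exact decision takes $\Theta(\min\{M,\sigma\log M\})$ quantum queries and $\Theta(\min\{M,\sigma\sqrt M\})$ classical queries. For constant $\sigma$, both speedups are exponential. Without advance knowledge of the average, the exact quantum complexity gains a term of order $(\sigma^2M/\log^2(2M/\sigma))^{1/3}$, which is also tight. Among bounds on a moment of the terms, the second moment is critical: at unit scale, the exact quantum complexity is constant above it and polynomial in $M$ below it.

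## I. Introduction

**Table I.** Optimal expected number of queries for one accept/reject decision, up to constant factors. The $M$ terms have mean $\mu$ and variance at most $\sigma^2$, where $1\le\sigma\le M$, and $\Gamma=(\sigma^2M/\log^2(2M/\sigma))^{1/3}$. The first row assumes $\epsilon\le1/100$ and $M\ge(\sigma/\epsilon)^2$.

| Task | Quantum | Classical |
|---|---|---|
| Bias at most $\epsilon$ | $\sigma\log(1/\epsilon)$ | $\sigma^2/\epsilon$ |
| No bias, $-\sigma\le\mu\le\sigma$ | $\min\{M,\ \sigma\log M\}$ | $\min\{M,\ \sigma\sqrt M\}$ |
| No bias, $\mu$ arbitrary | $\min\{M,\ \sigma\log M+\Gamma\}$ | $\min\{M,\ \sigma\sqrt M\}$ |

The Metropolis-Hastings (MH) algorithm evaluates a likelihood ratio at every step. For a large data set, the log-likelihood is a sum of many terms, and this evaluation dominates the cost. Miyamoto [1] proposed replacing the sum by an estimate from quantum Monte Carlo integration (QMCI) [2] and combined this with quantum simulated annealing [3]. The only assumption on the size of the terms is a variance bound $\sigma^2$. To keep the stationary distribution within $\epsilon$ of the target, that method spends $\tilde O(\sigma/\Delta\epsilon)$ queries per step, where $\Delta$ is a lower bound on the spectral gap.

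A factor $1/\epsilon$ is unavoidable if the log-likelihood is estimated to accuracy $\epsilon$. However, a step of the chain needs only one random bit with the correct probability. This paper asks how much that bit costs, and in particular whether QMCI can produce it with no bias at all.

Classical methods that subsample the data and keep the target exactly invariant are known [4–6]. They rely on a bound for each individual term, and a variance bound supplies only the weak bound $\sigma\sqrt M$. Jacob and Thiery [7] showed that unbounded estimators obstruct exact methods. Chen, Chewi, Daskalakis and Rakhlin [8] showed that, in log-concave sampling from stochastic queries of bounded variance, the classical cost scales as $1/\epsilon$. Our classical bounds are finite-sum counterparts of these results, and the classical algorithm we use is essentially that of [6].

On the quantum side, there are nearly unbiased [9] and unbiased [10] mean estimators with a nearly quadratic speedup, and the latter have been used in Langevin and Hamiltonian samplers [11]. They do not by themselves give an exact MH step, because the acceptance probability is a nonlinear function of the mean. The ordinary sample mean is also unbiased, and the classical column of Table I applies to it.

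Our results are summarized in Table I. The origin of the exponential speedup is as follows. The variance bound allows a fraction $n^{-2}$ of the terms to have size $\sigma n$. These terms shift the mean by only $\sigma/n$, so an algorithm needs to look for them only with probability about $\sigma/n$. Looking costs $n^2$ classical queries or $n$ quantum queries. Each dyadic scale $n\le\sqrt M$ therefore contributes $\sigma n$ to the classical expected cost, but only $\sigma$ to the quantum one.

We prove three quantum lower bounds, each for a different reason.

1. The costs of the different scales must be added. This gives $\sigma\log(\sqrt M/\sigma)$, by a second-order hybrid argument and Hardy's inequality.
2. An exact rule accepts bad proposals with exponentially small probability. This gives $\sigma\log\sigma$, capped at $M$, even for bounded terms. The first two bounds together give $\sigma\log M$.
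3. If the mean is unrestricted, a few atypical terms can hide a very large mean. This gives $\Gamma$.

Large quantum advantages for exact or averaged tasks are known for Bernoulli factories [12], query complexity in expectation [13] and average-case query complexity [14]. As in those settings, there is no conflict with the polynomial limit on speedups for symmetric problems [15], which concerns bounded-error computation. A random running time is essential for our results (Sec. V D).

Section II fixes the model, and Sec. III states the main theorems. Section IV gives the algorithms, and Sec. V gives the lower bounds. Section VI applies the results to posterior sampling, and Sec. VII is a summary.

## II. Preliminary

### A. Notation

We write $[M]_0=\{0,\dots,M-1\}$ and $x^\pm=\max\{\pm x,0\}$. Logarithms are natural unless a base is shown. Throughout, $M\ge2$ and $\sigma\ge1$.

The input is a vector $X\in\mathbb R^M$ with mean $\mu=\frac1M\sum_iX_i$. We consider the classes

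$$
\mathcal V_\sigma=\Big\{X:\frac1M\sum_i(X_i-\mu)^2\le\sigma^2\Big\},\qquad
\mathcal B_\sigma=\{X\in\mathcal V_\sigma:|\mu|\le\sigma\},
$$

$$
\mathcal L_\alpha=\Big\{X:\frac1M\sum_i|X_i|^\alpha\le1\Big\}\qquad(\alpha>1).
$$

A quantum query is one use, possibly controlled, of $O_X|i\rangle|w\rangle=|i\rangle|w\oplus X_i\rangle$. The number 0 is encoded by the all-zero string. As in [1], we neglect the finite precision of number registers. A classical query returns one entry.

An *algorithm* may measure between queries and use the outcomes to decide when to halt. Its *cost* on a class is the largest expected number of queries over inputs in that class. Operations that do not depend on $X$ are free, and no precomputed information about $X$ is available.

A *circuit* is a unitary with a fixed number of queries, followed by a measurement. Any algorithm with a bounded number of queries becomes a circuit when its measurements are deferred. Subroutine calls use fresh randomness, so expected costs compose by Wald's identity.

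### B. Metropolis-Hastings algorithm

As in [1], the target on a finite state space $\Omega$ is

$$
P(x)\propto P_0(x)\exp\big(-\ell_0(x)-L_{\rm sum}(x)\big),\qquad L_{\rm sum}(x)=\frac1M\sum_{i=0}^{M-1}\ell(i,x). \tag{1}
$$

The prior $P_0>0$, the function $\ell_0$ and the proposal distribution $T$ are known, and $\ell$ is given by an oracle. We assume that $T(x,y)>0$ implies $T(y,x)>0$. For a proposed move from $x$ to $y$, put

$$
X_i=\ell(i,y)-\ell(i,x),\qquad h=\ell_0(y)-\ell_0(x)+\log\frac{P_0(x)T(x,y)}{P_0(y)T(y,x)}. \tag{2}
$$

A query to $X$ takes $O(1)$ queries to $\ell$. The Metropolis rule accepts with probability $\min\{1,e^{-\mu-h}\}$. Barker's rule [16] accepts with probability $g(\mu+h)$, where

$$
g(z)=\frac1{1+e^z}.
$$

Both rules are reversible with respect to $P$, and

$$
\tfrac12\min\{1,e^{-z}\}\le g(z)\le\min\{1,e^{-z}\}. \tag{3}
$$

We use three elementary facts about $g$:

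- $g$ is $\frac14$-Lipschitz.
- $\log g$ and $\log(1-g)$ are 1-Lipschitz.
- $g(0)-g(z)\ge z/5$ for $z\in[0,1]$.

**Definition 1.** An *$\epsilon$-coin* for a class $\mathcal X$ is an algorithm that, for every $X\in\mathcal X$ and every given $h\in\mathbb R$, outputs a bit equal to 1 with probability within $\epsilon$ of $g(\mu+h)$. A 0-coin is called *exact*. We denote by $\mathrm{QC}_\epsilon(\mathcal X)$ and $\mathrm{CC}_\epsilon(\mathcal X)$ the infimum of the costs of quantum and classical $\epsilon$-coins, respectively.

We will use the two-coin method of Gonçalves, Łatuszyński and Roberts [17].

**Lemma 1.** Suppose that two coins have unknown success probabilities $a$ and $b$, with $a+b>0$. Repeatedly choose one of them uniformly and toss it, until a toss succeeds. The successful coin is the first one with probability $a/(a+b)$, and the expected number of tosses is $2/(a+b)$.

*Proof.* The rounds are independent. Each ends with a success of the first coin with probability $a/2$, and of the second with probability $b/2$. ∎

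### C. Quantum Monte Carlo integration

We use two known quantum subroutines. The first is Theorem 1.1 of Kothari and O'Donnell [18], followed by taking a median.

**Theorem 1** ([18])**.** For $X\in\mathcal V_\sigma$, $r>0$ and $\delta\in(0,1)$, there is a circuit that makes $O\big((1+\sigma/r)\log(2/\delta)\big)$ queries and outputs $\hat\mu$ with $\Pr[|\hat\mu-\mu|>r]\le\delta$.

**Theorem 2** (Amplitude amplification [19])**.** Suppose that a circuit outputs 1 with probability $\sin^2\theta$. For every odd $n$, there is a circuit that uses it and its inverse $n$ times in total and outputs 1 with probability $\sin^2(n\theta)$.

## III. Main results

For $\sigma\le M$, define

$$
\Lambda=\log\frac{2M}\sigma,\qquad \omega=\Big(\frac{M\Lambda}\sigma\Big)^{1/3},\qquad
\Gamma=\Big(\frac{\sigma^2M}{\Lambda^2}\Big)^{1/3}=\frac{\sigma\omega}\Lambda=\frac M{\omega^2}. \tag{4}
$$

**Theorem 3.** For $1\le\sigma\le M$,

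$$
\mathrm{QC}_0(\mathcal B_\sigma)=\Theta\big(\min\{M,\sigma\log M\}\big),\qquad
\mathrm{QC}_0(\mathcal V_\sigma)=\Theta\big(\min\{M,\sigma\log M+\Gamma\}\big).
$$

For both classes, $\mathrm{CC}_0=\Theta(\min\{M,\sigma\sqrt M\})$.

**Theorem 4.** Let $\sigma\ge1$, $0<\epsilon\le1/100$ and $M\ge(\sigma/\epsilon)^2$. For both $\mathcal B_\sigma$ and $\mathcal V_\sigma$,

$$
\mathrm{QC}_\epsilon=\Theta\big(\sigma\log(1/\epsilon)\big),\qquad \mathrm{CC}_\epsilon=\Theta(\sigma^2/\epsilon).
$$

The upper bounds hold for every $M$.

**Theorem 5.** For each fixed $\alpha>1$, we have $\mathrm{CC}_0(\mathcal L_\alpha)=\Theta(M^{1/\alpha})$ and

$$
\mathrm{QC}_0(\mathcal L_\alpha)=
\begin{cases}
\Theta(M^{1/\alpha-1/2})&\text{if }\alpha<2,\\
\Theta(\log M)&\text{if }\alpha=2,\\
\Theta(1)&\text{if }\alpha>2.
\end{cases}
$$

The constants are absolute in Theorems 3 and 4, and depend only on $\alpha$ in Theorem 5. All the lower bounds already hold for $h=0$. They are not tied to Barker's rule, as Sec. VI shows.

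## IV. Proposed algorithm

### A. Exact amplification of a small probability

Amplitude amplification transforms a probability nonlinearly. The inverse transformation has a power series with positive coefficients, so a power-series Bernoulli factory (see [20]) can undo the nonlinearity exactly.

**Lemma 2.** Suppose that a circuit outputs 1 with probability $p\le\eta$, where $\eta\in(0,1]$ is known. There is an algorithm that outputs 1 with probability exactly $p/(36\eta)$ and uses the circuit and its inverse $O(\eta^{-1/2})$ times in expectation.

*Proof.* If $\eta>1/36$, run the circuit once and keep a success with probability $1/(36\eta)$.

Otherwise, let $n$ be the largest odd integer not exceeding $1/(2\sqrt\eta)$. Then $n\ge3$ and $n\ge3/(10\sqrt\eta)$. Write $p=\sin^2\theta$ with $0\le\theta\le\frac\pi2\sqrt\eta$, so that $n\theta\le\pi/4$. Theorem 2 gives a coin with success probability $s=\sin^2(n\theta)\le1/2$.

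The identity $\cos(2a\varphi)={}_2F_1(-a,a;\frac12;\sin^2\varphi)$ holds for $|\varphi|<\pi/2$ [21, Eq. 15.4.12]. It gives, for $0\le u<1$,

$$
\sin^2\Big(\frac{\arcsin\sqrt u}n\Big)=\sum_{k\ge1}a_ku^k,\qquad a_k=-\frac{(-1/n)_k\,(1/n)_k}{2\,(1/2)_k\,k!}>0,
$$

where $(\cdot)_k$ is the rising factorial. Letting $u\to1$, we obtain

$$
\sum_ka_k=\sin^2\frac\pi{2n}\le\frac{\pi^2}{4n^2}\le36\eta.
$$

Choose $k\ge1$ with probability $a_k/(36\eta)$, and output 0 with the remaining probability. Given $k$, toss the amplified coin up to $k$ times, stopping at the first failure. Output 1 if all $k$ tosses succeed. This happens with total probability $\sum_ka_ks^k/(36\eta)=p/(36\eta)$. Since $s\le1/2$, the expected number of tosses is at most 2. ∎

We now apply this to the dyadic decomposition used in QMCI [2, 22]. The result replaces an unbounded random variable by a bounded one whose mean is exactly proportional to it.

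**Lemma 3.** Let $\alpha>1$ and $m_*\in\mathbb N\cup\{\infty\}$. Suppose that a circuit has a real output $Z$ with $\mathbb E|Z|^\alpha\le1$ and $|Z|\le2^{m_*}$. There is an algorithm that outputs $S\in\{-1,0,1\}$ with $\mathbb ES=\kappa_\alpha\mathbb EZ$, where $\kappa_\alpha>0$ is an explicit constant depending only on $\alpha$. Its expected number of uses of the circuit is

$$
O_\alpha\Big(\sum_{m=0}^{m_*}2^{(1-\alpha/2)m}\Big). \tag{5}
$$

*Proof.* Let $I_0=(0,1]$ and $I_m=(2^{m-1},2^m]$ for $m\ge1$. One use of the circuit, followed by a controlled rotation, gives a circuit with success probability

$$
p_{m,\pm}=2^{-m}\,\mathbb E\big[|Z|\,\mathbf 1_{\pm Z\in I_m}\big].
$$

Markov's inequality gives $p_{m,\pm}\le\eta_m:=\min\{1,2^{-\alpha(m-1)}\}$. Moreover, $\mathbb EZ=\sum_m2^m(p_{m,+}-p_{m,-})$.

Put $w=\sum_{m\ge0}2^m\eta_m$, which is finite because $\alpha>1$. Choose the pair $(m,\pm)$ with probability $2^m\eta_m/(2w)$. If $m>m_*$, output 0. Otherwise, apply Lemma 2 with $\eta_m$, and output $\pm1$ on success and 0 on failure. Then $\mathbb ES=\mathbb EZ/(72w)$. The expected number of uses is $O(\sum_{m\le m_*}2^m\sqrt{\eta_m})$, which is of order (5). ∎

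**Lemma 4.** Suppose that we can sample $S\in\{-1,0,1\}$ with $\mathbb ES=\kappa z$, where $\kappa>0$ is known and $|z|\le2$. For any given $h$, we can output 1 with probability exactly $g(z+h)$, using $O_\kappa(1)$ samples in expectation.

*Proof.* One sample gives a coin with success probability $(1+\kappa z)/2$. Toss it a Poisson number of times, with mean $2/\kappa$. No toss succeeds with probability $e^{-1/\kappa-z}$. We therefore have coins with success probabilities

$$
a=g(h)\,e^{-1/\kappa-z},\qquad b=g(-h)\,e^{-1/\kappa}.
$$

They satisfy $b/a=e^{z+h}$ and $a+b\ge e^{-1/\kappa-2}$. Now apply Lemma 1. ∎

This already proves the quantum upper bounds in Theorem 5. Take $Z=X_I$ for a uniform index $I$, and $m_*=\lceil\alpha^{-1}\log_2M\rceil$. Since $|\mu|\le1$, Lemmas 3 and 4 apply, and the sum (5) has the three stated orders.

### B. The coin around a given center

To obtain a cost linear in $\sigma$, we apply Lemma 3 to differences of QMCI estimates. We first need estimates whose errors have controlled tails. The following procedure uses the repetition schedule familiar from robust phase estimation [23].

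> **Algorithm 1** (Refinement of an estimate of a number $t$)
>
> **Input:** $c_0\in\mathbb R$, a radius $R>0$, and failure probabilities $\delta_1,\dots,\delta_K$.
>
> For $k=1,\dots,K$:
> 1. Put $r_k=R2^{-k}$. Obtain an estimate $y_k$ of $t$ with accuracy $r_k$ and failure probability $\delta_k$.
> 2. Let $c_k$ be the point of $[c_{k-1}-2r_k,\ c_{k-1}+2r_k]$ nearest to $y_k$.
>
> **Output:** $c_K$.

**Lemma 5.** We always have $|c_K-c_0|\le2R$. Suppose that $|c_0-t|\le R$. If no estimate fails, then $|c_K-t|\le r_K$. If the first failure occurs at step $k$, then $|c_K-t|\le6r_k$.

*Proof.* Step $k$ moves the estimate by at most $2r_k$, which gives the first claim. If $|c_{k-1}-t|\le2r_k$, the interval in step $k$ contains $t$, and hence $|c_k-t|\le|y_k-t|$. Induction gives the second claim. After a first failure at step $k$, the final error is at most $2r_k+\sum_{i\ge k}2r_i\le6r_k$. ∎

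For $c\in\mathbb R$, let $\mu_c$ be the point of $[c-1,c+1]$ nearest to $\mu$. The next proof uses a randomly selected term of a telescoping sum, as in [10, 24]. Lemma 3 makes each term bounded without changing its mean beyond a known factor.

**Lemma 6.** Let $X\in\mathcal V_\sigma$, $c,h\in\mathbb R$ and $J\ge1$ be an integer. There is an algorithm of cost $O(\sigma J)$ that outputs 1 with probability $g(\mu_{c,J}+h)$, where $|\mu_{c,J}-\mu_c|\le2^{2-J}$. If $\sigma2^J\ge M$, then $\mu_{c,J}=\mu_c$.

*Proof.* Put $z=\mu_c-c\in[-1,1]$. Subtracting $c$ from an estimate of $\mu$ and clipping to $[-1,1]$ gives an estimate of $z$ that is at least as accurate.

We define estimates $Y_j$ of $z$. Let $Y_0=0$. For $j\ge1$ with $\sigma2^j\ge M$, read the whole input and let $Y_j=z$. For other $j\ge1$, let $Y_j$ be the output of Algorithm 1 for $t=z$, with

$$
c_0=0,\qquad R=1,\qquad K=j,\qquad\delta_k=32^{k-j-1}.
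$$

By Theorem 1, this takes $O(\sum_{k\le j}\sigma2^k(j-k+1))=O(\sigma2^j)$ queries. By Lemma 5,

$$
\mathbb E|Y_j-z|^4\le2^{-4j}+\sum_{k=1}^j32^{k-j-1}(6\cdot2^{-k})^4\le82\cdot2^{-4j}.
$$

In all cases, $Y_j$ is the output of a circuit with $O(\sigma2^j)$ queries, $|Y_j|\le2$, and $(\mathbb E|Y_j-z|^4)^{1/4}\le2^{2-j}$.

It follows that $Z_j=2^j(Y_j-Y_{j-1})/12$ satisfies $\mathbb EZ_j^4\le1$. Lemma 3 with $\alpha=4$ and $m_*=\infty$ gives $S_j\in\{-1,0,1\}$ with mean $\kappa_4\mathbb EZ_j$, at cost $O(\sigma2^j)$.

For $j=1,\dots,J$, let $S=S_j$ with probability $2^{-j}$. With the remaining probability, let $S=0$. Sampling $S$ costs $O(\sigma J)$, and

$$
\mathbb ES=\frac{\kappa_4}{12}\sum_{j=1}^J(\mathbb EY_j-\mathbb EY_{j-1})=\frac{\kappa_4}{12}\,\mathbb EY_J.
$$

Lemma 4, with $h+c$ in place of $h$, proves the claim for $\mu_{c,J}=c+\mathbb EY_J$. ∎

This gives the quantum upper bound in Theorem 4. Obtain $c$ from Theorem 1 with $r=1$ and $\delta=\epsilon/2$, and apply Lemma 6 with $J=\lceil\log_2(2/\epsilon)\rceil$. The bias is at most $\epsilon/2+2^{-J}\le\epsilon$, and the cost is $O(\sigma\log(1/\epsilon))$.

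### C. Finding the center

For an exact coin, a small failure probability for $c$ is not sufficient, because $g(\mu+h)$ may be smaller still. We need a bound on an exponential moment of the error.

**Lemma 7.** Let $\sigma\le M$. There is an algorithm that outputs $c$ with

$$
\mathbb E\,e^{|\mu_c-\mu|}\le1+\frac1M. \tag{6}
$$

Its cost is $O(\sigma\log M)$ on $\mathcal B_\sigma$ and $O(\sigma\log M+\Gamma)$ on $\mathcal V_\sigma$.

*Proof.* Choose $K$ so that $R=2^K\in[6\sigma,12\sigma)$. Run Algorithm 1 for $t=\mu$ with $\delta_k=e^{-7r_k}/(2M)$, starting from a point $c_0$ specified below. Let $c$ be the output. The number of queries in this run is

$$
O\Big(\sum_{k=1}^K\Big(1+\frac\sigma{r_k}\Big)(r_k+\log M)\Big)=O(\sigma\log M).
$$

Put $E=|c_0-\mu|$. Note that $r_K=1$ and $|\mu_c-\mu|=(|c-\mu|-1)^+$. If $E>R$, then $|c-\mu|\le E+2R\le3E$. Thus Lemma 5 gives

$$
\mathbb E\,e^{|\mu_c-\mu|}\le1+\sum_k\delta_ke^{6r_k}+\mathbb E\big[e^{3E}\mathbf 1_{E>R}\big]\le1+\frac1{2M}+\mathbb E\big[e^{3E}\mathbf 1_{E>R}\big]. \tag{7}
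$$

On $\mathcal B_\sigma$, take $c_0=0$. The last term then vanishes.

On $\mathcal V_\sigma$, put $m=\lceil24\Gamma+\log M\rceil$. If $2m+1>M$, read the whole input and take $c_0=\mu$. Otherwise, let $c_0$ be the median of $2m+1$ entries sampled without replacement. We claim that

$$
\Pr[E>t]\le e^{-4t}/M\qquad\text{for all }t\ge6\sigma. \tag{8}
$$

At most $M\sigma^2/t^2$ entries differ from $\mu$ by more than $t$, and $E>t$ requires that $m+1$ of them are sampled. If $t\ge\sigma\omega$, there are at most $\Gamma\le m$ such entries, so the probability is zero.

Now let $6\sigma\le t<\sigma\omega$. A union bound gives

$$
\Pr[E>t]\le\binom{2m+1}{m+1}\Big(\frac{\sigma^2}{t^2}\Big)^{m+1}\le\Big(\frac{2\sigma}t\Big)^{2m}.
$$

In this case $\omega>6$, which forces $\Lambda\ge2$. Hence $\omega^3\ge2M/\sigma$ and $\log(\omega/2)\ge\frac12\log\omega\ge\Lambda/6$. The function $t/\log(t/2\sigma)$ is increasing for $t\ge6\sigma$, so

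$$
\frac{4t}{\log(t/2\sigma)}\le\frac{24\sigma\omega}\Lambda=24\Gamma\le m.
$$

Also $m\log(t/2\sigma)\ge m\ge\log M$. Adding the two inequalities gives $2m\log(t/2\sigma)\ge4t+\log M$, which proves (8).

Finally, summing over integers $t\ge R$ bounds the last term of (7) by $\sum_{t\ge6}e^{3(t+1)-4t}/M\le1/(2M)$. ∎

### D. The exact coin

The remaining error is removed by a rare exhaustive computation. This is a known way of making approximate samplers exact; see, for example, [25].

> **Algorithm 2** (Exact coin)
>
> With probability $M/(M+1)$: obtain $c$ from Lemma 7, and output the bit of Lemma 6 with $J=\lceil\log_2M\rceil$.
>
> With probability $1/(M+1)$: read all of $X$. Compute $g_*=g(\mu+h)$ and the probability $\tilde g$ that the first branch outputs 1 on this input. Output 1 with probability $(M+1)g_*-M\tilde g$.

We check that the last number lies in $[0,1]$. By Lemma 6, $\tilde g=\mathbb E\,g(\mu_c+h)$. Since $\log g$ and $\log(1-g)$ are 1-Lipschitz, Eq. (6) gives

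$$
M\tilde g\le(M+1)g_*,\qquad M(1-\tilde g)\le(M+1)(1-g_*).
$$

These are the two required inequalities.

The total probability of the output 1 is exactly $g_*$. The second branch adds less than one query to the expected cost. Since one can always read the whole input instead, this proves the quantum upper bounds in Theorem 3.

### E. Comparison with the classical approach

The classical upper bounds follow from the Poisson minibatch construction of Zhang, Cooper and De Sa [6], once its acceptance rate is bounded in terms of moments.

**Lemma 8.** For every $V\ge2\sigma^2$, there is a classical $(3\sigma^2/V)$-coin for $\mathcal V_\sigma$ of cost $O(V)$. It is exact if $V\ge2\sigma\sqrt M$. There is also an exact classical coin for $\mathcal L_\alpha$ of cost $O(M^{1/\alpha})$.

*Proof.* First consider $Y\in[-V,V]^M$ with mean $\bar Y$, and a given $h'\in\mathbb R$. Put $z=\bar Y+h'$. Let $\nu_\pm$ be the law of independent Poisson counts $N_i$ with means $(V+Y_i^\pm)/M$. To sample from $\nu_\pm$, draw a Poisson number of uniform indices with mean $2V$, and keep each drawn index $i$ with probability $(V+Y_i^\pm)/(2V)$. The queried entries determine

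$$
\rho=e^{-h'}\prod_i\Big(\frac{V+Y_i^-}{V+Y_i^+}\Big)^{N_i}=e^{-z}\,\frac{\nu_-(N)}{\nu_+(N)}.
$$

The first coin samples $N\sim\nu_+$ and succeeds with probability $\min\{1,\rho\}$. The second samples $N\sim\nu_-$ and succeeds with probability $\min\{1,1/\rho\}$. Their success probabilities are $a=\sum_N\min\{\nu_+(N),e^{-z}\nu_-(N)\}$ and $b=e^za$. Hence $a/(a+b)=g(z)$. By the Cauchy–Schwarz inequality,

$$
a+b\ge\sum_N\min\{\nu_+,\nu_-\}\ge\frac12\Big(\sum_N\sqrt{\nu_+\nu_-}\Big)^2
=\frac12\exp\Big(-\frac1M\sum_i\big(\sqrt{V+|Y_i|}-\sqrt V\big)^2\Big). \tag{9}
$$

Each square in the exponent is at most $\min\{|Y_i|,\,Y_i^2/(4V)\}$.

For $\mathcal L_\alpha$, take $Y=X$, $h'=h$ and $V=M^{1/\alpha}$. Then $a+b\ge1/(2e)$, and Lemma 1 gives the claim.

For $\mathcal V_\sigma$, begin each toss by drawing a uniform index $I$. Let $Y_i$ be $X_i-X_I$ clipped to $[-V,V]$, and let $h'=h+X_I$. Put

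$$
D_I=\frac1{VM}\sum_i(X_i-X_I)^2.
$$

Then $|z-\mu-h|\le D_I$ and $\mathbb ED_I\le2\sigma^2/V\le1$. Let $\bar a,\bar b$ be the success probabilities averaged over $I$. Equation (9) and Jensen's inequality give $\bar a+\bar b\ge\frac12e^{-1/4}>\frac13$. Since $g$ is $\frac14$-Lipschitz,

$$
\big|\bar a-g(\mu+h)(\bar a+\bar b)\big|\le\tfrac12\mathbb ED_I\le\sigma^2/V.
$$

Lemma 1 now gives bias at most $3\sigma^2/V$ at cost $O(V)$. If $V\ge2\sigma\sqrt M$, no entry is clipped and the bias is zero. ∎

Taking $V=3\sigma^2/\epsilon$ gives the classical upper bound in Theorem 4. For Theorem 3, take $V=2\sigma\sqrt M$ if $\sigma\le\sqrt M$, and read the whole input otherwise.

## V. Lower bounds

Throughout this section $h=0$, $\tau$ is the cost of the coin, and $Q$ is its random number of queries.

An exact coin has $\tau\ge1/5$. Indeed, $\Pr[Q\ge1]$ does not depend on the input, and the output probabilities on $(0,\dots,0)$ and $(1,\dots,1)$ differ by at least $1/5$. For exact coins we may therefore assume that $M$ exceeds any fixed constant.

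### A. Rare large terms

Let $A$ be a uniformly random $k$-element subset of $[M]_0$, and put $p=k/M$. Let $X^A$ equal $V$ on $A$ and 0 elsewhere. We write $\Pr_0$ for probabilities on the zero input, and $\Pr_A$ for probabilities on $X^A$. Put

$$
q_t=\Pr\nolimits_0[Q\ge t],\qquad H_n=\sum_{t=1}^n\sqrt{q_t}.
$$

Then $\sum_{t\ge1}q_t\le\tau$.

The following lemma refines the hybrid argument of [26]. Its error term is linear in $p$ rather than $\sqrt p$, and it depends on the running time only through the zero input. The proof is in Appendix A.

**Lemma 9.** For every quantum algorithm and every $n\ge1$,

$$
\mathbb E_A\Pr\nolimits_A[\text{output }1]\ \ge\ \Pr\nolimits_0[\text{output }1]-\Big(4p+\frac1{n^2}\Big)H_n^2. \tag{10}
$$

For a classical algorithm, fix its random choices. The runs on $0$ and on $X^A$ coincide unless the former queries an element of $A$. Hence

$$
\mathbb E_A\Pr\nolimits_A[\text{output }1]\ \ge\ \Pr\nolimits_0[\text{output }1]-p\tau. \tag{11}
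$$

**Lemma 10.** Let $\epsilon\ge0$ and $N=\min\{\sqrt M,\ \sigma/(40\epsilon)\}$, with $N=\sqrt M$ if $\epsilon=0$. A quantum $\epsilon$-coin for the inputs with $\frac1M\sum_iX_i^2\le\sigma^2$ has cost

$$
\tau\ge\frac\sigma{400}\log\frac N{2\sigma}.
$$

*Proof.* For an integer $n\in[\sigma,N]$, take $k=\lfloor M/n^2\rfloor$ and $V=\sigma n$. Then $1/(2n^2)\le p\le1/n^2$. The second moment of $X^A$ is at most $\sigma^2$, and its mean $\mu=pV$ lies in $[\sigma/(2n),1]$. Therefore the probability of the output 1 must drop by at least

$$
g(0)-g(\mu)-2\epsilon\ge\frac\sigma{10n}-2\epsilon\ge\frac\sigma{20n}. \tag{12}
$$

Comparing this with (10) gives

$$
\Big(\frac{H_n}n\Big)^2\ge\frac\sigma{100n}. \tag{13}
$$

The same sequence $(q_t)$ satisfies (13) for all these $n$. Hardy's inequality [27, Theorem 326] states that $\sum_n(\frac1n\sum_{t\le n}x_t)^2\le4\sum_tx_t^2$ for nonnegative $x_t$. With $x_t=\sqrt{q_t}$, it yields

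$$
4\tau\ge\sum_n\Big(\frac{H_n}n\Big)^2\ge\frac\sigma{100}\sum_{\sigma\le n\le N}\frac1n\ge\frac\sigma{100}\log\frac N{2\sigma}.\qquad∎
$$

### B. Exponentially small acceptance probabilities

Lemma 10 becomes weak as $\sigma$ approaches $\sqrt M$. In that range, the logarithm arises because a polynomial of low degree cannot decay exponentially over many scales.

We use two lemmas, proved in Appendix B. The first is a damping argument in the style of Paturi [28]. The second is a finite version of the classical obstruction to exponential decay of band-limited functions [29].

**Lemma 11.** Let $N,d$ be integers with $1\le d\le N/58$. Let $b$ be a real polynomial of degree at most $d$ with $|b|\le1$ on $G_N=\{-1+2k/N:k=0,\dots,N\}$. Then $|b(u)|(1-u^2)^{9d}\le2$ for all $u\in[-1,1]$.

**Lemma 12.** Let $b$ be a real polynomial of degree at most $D$, where $D\ge1$ is an integer, and let $s>0$. Suppose that $|b(0)|\ge1/4$, that $|b|\le2$ on $[-1,1]$, and that $|b(u)|\le2e^{-su}$ on $[0,1]$. Then $D\ge s\log(32D)/600$.

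We also use the polynomial method [30]. Suppose that each of $N$ entries takes one of two fixed values, and that the other entries are fixed. For an algorithm stopped after $n$ queries, the probability of an outcome, averaged over permutations of those $N$ entries, is a polynomial of degree at most $2n$ in the number of entries that take the first value.

**Lemma 13.** If $M^{1/4}\le\sigma\le M$, then $\mathrm{QC}_0(\mathcal B_\sigma)=\Omega(\min\{M,\sigma\log M\})$.

*Proof.* Let $N=2\lfloor M/2\rfloor$. Take $X_i\in\{-\sigma,\sigma\}$ for $i<N$, and set any remaining entry to 0. These inputs lie in $\mathcal B_\sigma$. Let $u\in G_N$ be the average of the $N$ signs. For $u\ge0$, we have $\mu\ge\sigma u/2$.

Put $n=\lceil4\tau\rceil$ and $m=\lfloor\sigma/200\rfloor$. Let $a(u)$ be the averaged probability that $Q\le n$ and the output is 1. This is a polynomial of degree at most $2n$. Markov's inequality gives $a(0)\ge\frac12-\frac14=\frac14$. On $G_N$ we have $0\le a\le1$, and exactness gives $a(u)\le g(\mu)\le e^{-mu}$ for $u\ge0$. Consequently, both $a(u)$ and $a(u)(1+u)^m$ are bounded by 1 on $G_N$.

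Let $d=2n+m$. If $d>N/58$, then $n=\Omega(M)$, because $m\le M/200$.

Otherwise, apply Lemma 11 to both polynomials. The polynomial $b(u)=a(u)(1-u^2)^{9d}$ then satisfies $|b|\le2$ on $[-1,1]$, and

$$
|b(u)|\le2(1+u)^{-m}\le2e^{-mu/2}\qquad(0\le u\le1).
$$

Lemma 12, with $D=19d\ge m$ and $s=m/2$, gives $19(2n+m)\ge m\log m/1200$. Since $m=\Theta(\sigma)$ and $\log m=\Omega(\log M)$, we obtain $n=\Omega(\sigma\log M)$ for large $M$. ∎

### C. Unrestricted mean

**Lemma 14.** For $1\le\sigma\le M$, we have $\mathrm{QC}_0(\mathcal V_\sigma)=\Omega(\Gamma)$.

*Proof.* Put $n=\lceil4\tau\rceil$ and $d=2n=O(\tau)$. Since $\Gamma=O(M)$, we may assume that $r:=M/d\ge2$.

Consider inputs in $\{0,V\}^M$, where $V=\sigma\sqrt r$. Let $a(k)$ be the probability that $Q\le n$ and the output is 1, averaged over such inputs with exactly $k$ zeros. It is a polynomial of degree at most $d$. The zero input gives $a(M)\ge1/4$.

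For $k\le d$, the variance is at most $V^2k/M\le\sigma^2$, and the mean is at least $V/2$. Exactness therefore gives $0\le a(k)\le e^{-V/2}$. Lagrange interpolation at $0,\dots,d$ yields

$$
\frac14\le a(M)\le e^{-V/2}\sum_{j=0}^d\frac{M^d}{j!\,(d-j)!}\le e^{-V/2}(2er)^d.
$$

Hence $V/2\le2d\log(2er)$, that is,

$$
r^{3/2}\le\frac{4M}\sigma\log(2er). \tag{14}
$$

Since $\log(2er)\le2\sqrt r$, this implies $r\le8M/\sigma$, so $\log(2er)=O(\Lambda)$. Substituting back into (14) gives $r=O(\omega^2)$. Thus $d=M/r=\Omega(\Gamma)$. ∎

### D. Completing the proofs

All the upper bounds were proved in Sec. IV. Note that the inputs in Lemma 10 belong to $\mathcal B_\sigma\subset\mathcal V_\sigma$.

*Proof of Theorem 3.* For $\sigma\le M^{1/4}$, Lemma 10 with $\epsilon=0$ gives $\Omega(\sigma\log M)$. Lemma 13 covers larger $\sigma$. Lemma 14 supplies the additional term for $\mathcal V_\sigma$.

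For the classical bound, take $k=1$ and $V=\min\{M,\sigma\sqrt M\}$. Then $X^A\in\mathcal B_\sigma$ and $\mu=V/M\le1$, so (11) gives $\tau\ge V/5$. ∎

*Proof of Theorem 4.* Lemma 10 gives $\tau\ge\frac\sigma{400}\log\frac1{80\epsilon}=\Omega(\sigma\log(1/\epsilon))$.

For the classical bound, use the inputs of Lemma 10 with $n=\lfloor\sigma/(40\epsilon)\rfloor\ge\sigma$. Equations (11) and (12) give $\tau\ge\sigma n/20=\Omega(\sigma^2/\epsilon)$. ∎

*Proof of Theorem 5.* For $\alpha>2$, the quantum lower bound is $\tau\ge1/5$. For $\alpha=2$, it is Lemma 10 with $\sigma=1$.

For the other bounds, take $k=1$ and $V=M^{1/\alpha}$. The output probability must drop by at least $V/(5M)$. Classically, (11) gives $\tau\ge V/5$. Quantumly, apply (10) with $n=\lceil\sqrt M\rceil$, and use $H_n^2\le n\tau$, which follows from the Cauchy–Schwarz inequality. This gives $\tau\ge V/(25n)=\Omega(M^{1/\alpha-1/2})$. ∎

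**Remark.** The logarithmic costs require a random running time. Suppose that $Q\le Q_{\max}$ always. Under the assumptions of Theorem 4, Eq. (13) and $H_n\le Q_{\max}$ give $Q_{\max}=\Omega(\sigma/\sqrt\epsilon)$.

For an exact coin, consider $X\in\{0,1\}^M$ with $k$ ones. The output probability is a polynomial $a(k)$ of degree at most $d=2Q_{\max}$, and $a(k)-1+a(k)e^{k/M}$ vanishes at $k=0,\dots,M$. By Rolle's theorem, this nonzero function has at most $2d+1$ real zeros. Hence $Q_{\max}\ge M/4$.

## VI. Application: posterior sampling

We return to the target (1). As in Assumption 1 of [1], suppose that $\ell(\cdot,x)$ has variance at most $\sigma^2$ for every $x\in\Omega$. Let $\Delta>0$ be the absolute spectral gap of the Metropolis chain, and let $P_{\min}=\min_xP(x)$.

**Theorem 6.** Let $1\le\sigma\le M$.

(a) There is a Markov chain with stationary distribution exactly $P$ and absolute spectral gap at least $\Delta/2$, each step of which takes $O(\sigma\log M+\Gamma)$ quantum queries to $\ell$ in expectation. The term $\Gamma$ can be dropped if $|L_{\rm sum}(y)-L_{\rm sum}(x)|\le2\sigma$ whenever $T(x,y)>0$.

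(b) Let $0<\epsilon\le1/100$ and $n=\lceil\frac2\Delta\log\frac2{\epsilon P_{\min}}\rceil$. A sample within total variation distance $\epsilon$ of $P$ can be obtained with $O(\sigma n\log(n/\epsilon))$ quantum queries in expectation.

(c) Let $\Omega=\{0,1\}$, with a uniform prior, $\ell_0=0$, $\ell(i,0)=0$ and $\ell(i,1)=X_i$. Let $\epsilon\ge0$. Suppose that, for every $X$ in a class $\mathcal X$, an algorithm of cost $\tau$ performs one step of a Markov chain on $\Omega$ whose spectral gap is at least $\Delta'$ and whose stationary distribution is within total variation distance $\epsilon$ of $P$. Then there is an $\epsilon$-coin for $\mathcal X$ at $h=0$ of cost at most $2\tau/\Delta'$.

*Proof.* (a) The vector (2) lies in $\mathcal V_{2\sigma}$, and in $\mathcal B_{2\sigma}$ under the additional condition. Use Algorithm 2 to run Barker's chain, or read all the terms if $2\sigma>M$. By (3), its Dirichlet form lies between one half of and the whole of the Dirichlet form of the Metropolis chain. The gap below the eigenvalue 1 therefore shrinks by at most a factor 2, and the smallest eigenvalue does not decrease.

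(b) After $n$ steps, Barker's chain is within $\epsilon/2$ of $P$ [31, Theorem 12.4]. Implement each step with an $\epsilon/(2n)$-coin. Coupling the two chains shows that this adds at most $\epsilon/2$ to the distance.

(c) Let $a$ and $b$ be the probabilities of the transitions $0\to1$ and $1\to0$. Then $a+b\ge\Delta'$. The stationary probability of state 1 is $a/(a+b)$, while $P(1)=g(\mu)$. Apply Lemma 1. ∎

Part (c) transfers all our lower bounds to arbitrary transition rules with a constant spectral gap on this two-point model. In particular, another acceptance rule cannot improve their order.

For comparison, the method of [1] prepares a state that encodes $P$ with $\tilde O(\sigma\bar L^{1/2}/\Delta_{\min}^{3/2}\epsilon)$ queries. Here $\bar L$ is the prior mean of the negative log-likelihood, $\Delta_{\min}\le\Delta$ bounds the gaps along the annealing path, and the $\tilde O$ also hides a factor $\log(1/P_{\min})$. When a classical sample is wanted, part (b) replaces $1/\epsilon$ by a polylogarithm under the same variance assumption. It does not prepare the quantum state.

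For gravitational wave parameter estimation, Ref. [1] obtains $\sigma=O(\rho\sqrt M)$, where $\rho$ is the signal-to-noise ratio. Suppose that this estimate holds and that $|L_{\rm sum}|=O(\rho\sqrt M)$ on $\Omega$. Then part (a) gives a chain that preserves the posterior exactly, with $O(\rho\sqrt M\log M)$ expected queries per step. Our lower bounds concern the worst input in a class, and we do not claim them for typical detector noise.

## VII. Summary

We have determined the expected query complexity of the accept/reject decision in the MH algorithm under a variance bound on the terms of the log-likelihood. The cost $\sigma/\epsilon$ of direct QMCI can be reduced to $\sigma\log(1/\epsilon)$, and for large $M$ no further. If the mean is known to within $\sigma$, the bias can be removed at the optimal cost $\Theta(\min\{M,\sigma\log M\})$. For constant $\sigma$, these costs are exponentially smaller than the classical ones. If the mean is unrestricted, exactness also requires the term $\Gamma$.

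Only queries have been counted. Exactness relies on exact gates and arithmetic, and we have not bounded the time needed to compute $\tilde g$ in the rare branch of Algorithm 2. The algorithms for Theorems 4 and 5 have no such branch. We have also not treated chains that carry auxiliary information between steps, such as pseudo-marginal chains. Whether they can avoid the logarithmic factors is left open.

## Appendix A: Proof of Lemma 9

Defer all measurements. Before the $t$-th query slot, the algorithm writes into a fresh qubit whether it makes a $t$-th query, and it never changes that qubit afterwards. Let $F_t$ be the projector onto the value "yes". The query in slot $t$ is controlled on $F_t$.

Stop the computation just before slot $n+1$. Let $\Pi$ project onto the event that the algorithm has halted with output 1. It commutes with every $F_t$.

Let $\psi_t$ and $\psi_t^A$ be the states just before slot $t$ on the inputs $0$ and $X^A$. Write $\psi=\psi_{n+1}$ and $\psi^A=\psi_{n+1}^A$. Then $\|F_t\psi_t\|^2=q_t$.

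On the zero input, every query is the identity. On $X^A$, slot $t$ applies $I+D_t$, where

$$
\|D_t\|\le2,\qquad D_t=E_tD_tE_t,\qquad E_t=F_t\Pi_A,
$$

and $\Pi_A$ projects the index register onto $A$. For any vector $v$ that does not depend on $A$,

$$
\mathbb E_A\|E_tv\|^2\le p\,\|F_tv\|^2. \tag{A1}
$$

Replacing the queries one at a time gives $\|\psi_t^A-\psi_t\|\le2\sum_{s<t}\|E_s\psi_s\|$. By (A1) and Minkowski's inequality, with $H_0=0$,

$$
\big(\mathbb E_A\|E_t\psi_t^A\|^2\big)^{1/2}\le\sqrt p\,\big(\sqrt{q_t}+2H_{t-1}\big). \tag{A2}
$$

Let $U_t$ be the evolution on the zero input from just after slot $t$ to the end. Replacing the queries in the opposite order gives

$$
\psi^A-\psi=\sum_{t=1}^nU_tD_t\psi_t^A.
$$

Put $\phi_t=U_t^\dagger\Pi\psi$, which does not depend on $A$. Since $F_t$ commutes with $U_t$ and $\Pi$, we have $\|F_t\phi_t\|=\|\Pi F_t\psi\|\le\sqrt{q_t}$. The Cauchy–Schwarz inequality, (A1) and (A2) now give

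$$
\begin{aligned}
\mathbb E_A\big|\langle\Pi\psi,\psi^A-\psi\rangle\big|
&\le2\sum_{t=1}^n\mathbb E_A\big[\|E_t\phi_t\|\,\|E_t\psi_t^A\|\big]\\
&\le2p\sum_{t=1}^n\sqrt{q_t}\big(\sqrt{q_t}+2H_{t-1}\big)=2pH_n^2.
\end{aligned}
$$

Because $\|\Pi\psi^A\|^2\ge\|\Pi\psi\|^2+2\,\mathrm{Re}\langle\Pi\psi,\psi^A-\psi\rangle$, it follows that

$$
\mathbb E_A\Pr\nolimits_A[\text{output }1]\ge\|\Pi\psi\|^2-4pH_n^2\ge\Pr\nolimits_0[\text{output }1]-q_{n+1}-4pH_n^2.
$$

The sequence $(q_t)$ is nonincreasing, so $q_{n+1}\le H_n^2/n^2$. This proves (10). ∎

## Appendix B: Proofs of Lemmas 11 and 12

*Proof of Lemma 11.* Choose $d+1$ equally spaced points of $G_N$, with $\lfloor N/d\rfloor$ grid steps between neighbors. Their spacing is at least $1/d$. Lagrange interpolation gives, for $u\in[-1,1]$,

$$
|b(u)|\le\sum_{j=0}^d\frac{(2d)^d}{j!\,(d-j)!}=\frac{(4d)^d}{d!}\le(4e)^d.
$$

Let $\tilde b(u)=b(u)(1-u^2)^{9d}$, and let $B$ be the maximum of $|\tilde b|$ on $[-1,1]$. Since $4e(3/4)^9<1$, we have $|\tilde b(u)|\le1$ for $1/2\le|u|\le1$.

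If $B>1$, the maximum is therefore attained at some $u_0\in(-1/2,1/2)$. There is a grid point within distance $1/N$ of $u_0$. Bernstein's inequality gives

$$
|\tilde b'(u)|\le\frac{19dB}{\sqrt{1-u^2}}\le29dB\qquad(|u|\le3/4).
$$

Evaluating at that grid point gives $1\ge B-29dB/N\ge B/2$. ∎

*Proof of Lemma 12.* Put $F(z)=\frac12e^{iDz}b(\sin z)$. Then $F(z)=\Phi(e^{iz})$ for a polynomial $\Phi$ of degree at most $2D$ with $|\Phi|\le1$ on the unit circle. The maximum principle and Bernstein's inequality give $|\Phi|\le1$ and $|\Phi'|\le2D$ on the unit disc. For $y=1/(32D)$, it follows that

$$
|F(iy)|\ge|F(0)|-2Dy\ge\frac1{16}.
$$

The function $F$ is bounded and analytic in the upper half-plane, so $\log|F(iy)|$ is at most the Poisson integral of its boundary values. On the real line, $\log|F|\le0$. On $[0,1]$, we have $\log|F(\theta)|\le-s\sin\theta\le-s\theta/2$. Hence

$$
-\log16\le-\frac{sy}{2\pi}\int_0^1\frac{\theta\,d\theta}{\theta^2+y^2}\le-\frac{sy}{2\pi}\log\frac1y.
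$$

This rearranges to $D\ge s\log(32D)/(64\pi\log16)\ge s\log(32D)/600$. ∎
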